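# The Scope of Lemke's Complementary Pivot Method under Arbitrary Tie-Breaking

Claude

*Autonomous unpublished manuscript*

## 1. FORMULATION

Let $M$ be a real $p\times p$ matrix and $q$ a real $p$-vector. The *complementarity problem* $(q,M)$ asks for vectors $w,z$ with¹

$$w=q+Mz,\qquad w\ge 0,\quad z\ge 0,\tag{1}$$

$$zw=0.\tag{2}$$

We determine exactly those $M$ for which Lemke's method never ends in a ray, whatever $q$ may be and however ties are broken. This section describes the method and the earlier results. Section 2 gives the criterion, Section 3 determines its complexity, and Section 4 treats the number of pivots.

¹ Transpose signs on vectors are omitted, and $e$ is a vector of ones. An index set used as a subscript selects rows or columns.

Lemke's method [11] uses a *covering vector* $d>0$ and the system

$$w=q+dz_0+Mz.\t\tag{3}$$

If $q\ge0$, it stops at once with $z=0$. Otherwise $z_0$ becomes basic in place of some $w_r$ for which $q_r/d_r$ is least. At each later step, the complement of the variable that has just left is increased until a basic variable blocks it. If $z_0$ blocks, it leaves, and (1), (2) are solved. If nothing blocks, the method *ends in a ray*. In the remaining case, one of the blocking variables leaves.

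A *run* is any sequence of pivots obtained in this way, with ties broken arbitrarily. Some runs may cycle, but the run given by the lexicographic rule is finite [3].

*Earlier results*

Cottle and Dantzig [2], with $d=e$, proved that ending in a ray implies the inconsistency of (1) when $M$ is copositive plus (their Theorem 5). They excluded a ray altogether when $M$ has positive principal minors (Theorem 6) and, more generally (Theorem 7), when

$$M_{\alpha\alpha}x\le0,\quad 0\ne x\ge0\qquad\text{has no solution for any }\alpha\ne\emptyset.\tag{4}$$

Larger classes were found by Eaves [5], Garcia [7] and Doverspike [4], and by Todd [20], who used the orientation of the path. Saigal [16] treated matrices with nonpositive off-diagonal entries. Aganagić and Cottle [1] treated the class $P_0\cap Q_0$, consisting of matrices with nonnegative principal minors for which (1), (2) is solvable whenever (1) is. The recent proof of Stone's conjecture [21] gives another description of that class. All these conditions are sufficient for the success of the method.

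*The present results*

Theorem 1 replaces (4) by a condition that is necessary and sufficient, for an arbitrary matrix and a fixed covering vector. Its necessity refers to all runs. We do not claim necessity when one particular tie-breaking rule is prescribed. Its sufficiency holds for every rule, and Examples 1 and 2 show that it yields new matrices for the lexicographic rule too.

Theorem 2 is the corresponding extension of the result on copositive plus matrices. It gives a sufficient condition only.

Theorem 3 shows that the property characterized in Theorem 1 is PSPACE-complete to recognize. Thus no test in the polynomial hierarchy, such as (4), can characterize it unless that hierarchy equals PSPACE.

Theorem 4 sharpens the result on positive principal minors. For a nondegenerate problem, a suitable covering vector and a fixed preference in ties give the least possible number of pivots, at most $p+1$. This vector is constructed from the solution, so no polynomial algorithm is claimed.

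## 2. THE SIGN GRAPH OF LEMKE'S METHOD

For $\alpha\subseteq\{1,\dots,p\}$, the *variables of* $\alpha$ are $z_j$ for $j\in\alpha$ and $w_j$ for $j\notin\alpha$. Let $C(\alpha)$ have as its $j$th column that of $-M$ if $j\in\alpha$, and that of the identity otherwise. With the other $w_j,z_j$ held at zero, (3) becomes

$$C(\alpha)x=q+dz_0.\tag{5}$$

Let $C^i(\alpha)$ be $C(\alpha)$ with its $i$th column replaced by $d$. Define

$$\Delta(\alpha)=\det M_{\alpha\alpha},\qquad y_i(\alpha)=(-1)^{|\alpha|+1}\det C^i(\alpha),\tag{6}$$

with $\Delta(\emptyset)=1$. Since $\det C(\alpha)=(-1)^{|\alpha|}\Delta(\alpha)$, Cramer's identity gives $C(\alpha)y(\alpha)=-\Delta(\alpha)d$. In components,

$$M_{\alpha\alpha}y_\alpha=\Delta d_\alpha,\qquad y_i=M_{i\alpha}y_\alpha-\Delta d_i\quad(i\notin\alpha).\tag{7}$$

If $y(\alpha)\ne0$, the system (5) has rank $p$. Its solutions $(x,z_0)$ then form a line with direction $(y(\alpha),-\Delta(\alpha))$.

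Write $\alpha\oplus i$ for the symmetric difference of $\alpha$ and $\{i\}$. Because $C^i(\alpha\oplus i)=C^i(\alpha)$,

$$y_i(\alpha\oplus i)=-y_i(\alpha).\tag{8}$$

The *sign graph* of $(d,M)$ has the sets $\alpha$ as nodes, and an arc $\alpha\to\alpha\oplus i$ whenever $y_i(\alpha)<0$. The *basis of this arc* consists of $z_0$ and the $p-1$ variables common to its two ends. As $y(\emptyset)=-d$, there is an arc from $\emptyset$ to each singleton. A node is a *trap* if

$$0\ne y(\alpha)\ge0,\qquad \Delta(\alpha)\le0.\tag{9}$$

None of these notions involves $q$. When $M$ has positive principal minors, the graph is that of Stickney and Watson [18] for the problem $(-d,M)$. The following lemma is a form of the orientation principle of Shapley [17] and Todd [20].

LEMMA. *The successive bases of a run that contain $z_0$ are the bases of the arcs of a directed walk from $\emptyset$. On arrival at a node $\alpha$, the run moves in the direction $(y(\alpha),-\Delta(\alpha))$. It ends there in a ray if and only if $\alpha$ is a trap.*

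*Proof.* The first such basis belongs to an arc $\emptyset\to\{r\}$. Suppose that the run has reached the basis of $\alpha\oplus i\to\alpha$ and is about to increase the $i$th variable of $\alpha$. It moves on the line (5). By (8), $y_i(\alpha)>0$, so its direction is the one asserted.

If the $j$th variable of $\alpha$ leaves, then $y_j(\alpha)<0$. The new basis belongs to $\alpha\to\alpha\oplus j$, and the $j$th variable of $\alpha\oplus j$ is the next to be increased. This completes the induction. Finally, no variable decreases exactly when (9) holds. ∎

*The exact criterion*

THEOREM 1. *For any real square matrix $M$ and any $d>0$, the following are equivalent.*

(i) *For every $q$, no run ends in a ray, however ties are broken.*

(ii) *For $q=-d$, no run ends in a ray, however ties are broken.*

(iii) *No trap can be reached from $\emptyset$ in the sign graph.*

*Under these conditions the lexicographic run solves $(q,M)$ for every $q$.*

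*Proof.* The lemma shows that (iii) implies (i), and (i) includes (ii).

Suppose a directed path leads from $\emptyset$ to a trap, and take $q=-d$. Every basis containing $z_0$ represents the point $z_0=1$, $w=z=0$. All rows tie at the first pivot, so the first arc of the path may be chosen. At a later node $\alpha$, each variable with $y_j(\alpha)<0$ is basic, zero and decreasing. It blocks immediately, while $z_0$ does not. A run can therefore follow the whole path and end in a ray. Thus (ii) implies (iii).

The last assertion follows from the finiteness of the lexicographic run. ∎

At a trap, (7) gives $y_\alpha\ne0$ and $M_{\alpha\alpha}y_\alpha\le0$. Hence (4) excludes all traps, and Theorems 6 and 7 of [2] follow.

*Rays that prove inconsistency*

Call an arc *conclusive* if there is a vector $v$ with

$$0\ne v\ge0,\qquad vM\le0,\tag{10}$$

such that $v_j=0$ for each $w_j$ in the basis of the arc, and $(vM)_j=0$ for each $z_j$, $j\ge1$, in that basis.

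THEOREM 2. *Suppose every directed path from $\emptyset$ to a trap contains a conclusive arc. Then, for every $q$, a run can end in a ray only if* (1) *has no solution.*

*Proof.* By the lemma, such a run visits the basis of a conclusive arc, and $z_0>0$ there. At this basic solution $vw=vMz=0$, so (3) gives $vq=-z_0vd<0$. Consequently $v(q+Mz)<0$ for all $z\ge0$. ∎

COROLLARY. *The hypothesis of Theorem 2 holds for every $d>0$ if $M$ is copositive plus, belongs to Eaves's class $L$, belongs to $P_0\cap Q_0$, or has nonpositive off-diagonal entries.*

*Proof.* The class $L$ contains the copositive plus matrices [5]. It is defined by two requirements. First, no system $M_{\alpha\alpha}x<0$, $x\ge0$, with $\alpha\ne\emptyset$, has a solution. Second, for each nonzero solution $z$ of $(0,M)$, there are nonnegative diagonal matrices $\Lambda,\Omega$ with $\Omega z\ne0$ and $(\Lambda M+M^T\Omega)z=0$.

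At a trap, the first requirement forces $\Delta=0$. Thus $y_\alpha$, extended by zeros, is a nonzero solution $z$ of $(0,M)$. The vector $v=\Omega z$ satisfies (10) and vanishes off $\alpha$, while $vM$ vanishes on $\alpha$. Every arc into the trap is conclusive.

For $M\in P_0\cap Q_0$, we use the following result of [21]. If $C(\alpha)$ has rank $p-1$ and a nonzero nonnegative null vector, then the cone generated by its columns lies in the boundary of the cone generated by the columns of $(I,-M)$. A trap has $\Delta=0$ and meets these hypotheses. A supporting hyperplane gives a vector $v$ satisfying (10) and $vC(\alpha)=0$, as required.

Finally, let the off-diagonal entries be nonpositive. If $M_{\beta\beta}$ has positive principal minors, then $M_{\beta\beta}^{-1}\ge0$ [3], so arcs from $\beta$ only add indices. A path to a trap must therefore contain an arc from such a $\beta$ to a set $\beta\cup\{i\}$ with nonpositive determinant: a positive determinant would make the enlarged matrix inverse-nonnegative, and hence would preserve the positivity of all its principal minors [3]. Take $v_i=1$, $v_\beta=-M_{i\beta}M_{\beta\beta}^{-1}$, and $v=0$ elsewhere. This shows that the arc is conclusive. ∎

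Both examples below have $d=e$ and satisfy Theorem 1. In particular, (10) has no solution for either matrix.

*Example 1.* The matrix

$$M=\begin{pmatrix}0&0&1&2\\0&0&2&1\\-1&1&1&2\\1&-1&2&1\end{pmatrix}$$

is copositive, since $M+M^T\ge0$. We find

$$y(\{1\})=(1,0,-1,1),\qquad y(\{3\})=y(\{1,3\})=(0,1,1,1),$$

and $\Delta(\{3\})=\Delta(\{1,3\})=1$. Interchanging 1 with 2 and 3 with 4 accounts for the other nonempty reachable nodes. None is a trap.

Yet $(0,M)$ has the solution $z=(1,1,0,0)$. In the classes of Eaves, Garcia and Doverspike, a nonzero homogeneous solution must be accompanied by a solution of (10), so $M$ belongs to none of them. Copositive matrices with nonzero homogeneous solutions for which every $(q,M)$ is solvable were already known [12]. Here Lemke's method also finds a solution for every $q$.

*Example 2.* For

$$M=\begin{pmatrix}-12&3&4&4\\-13&2&5&5\\-11&5&1&4\\-11&5&4&1\end{pmatrix}$$

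we have $y(\{1\})=(1,-1,1,1)$ and $y(\{1,2\})=(-1,1,1,1)$. At $\{2\}$, $\{3\}$ and $\{4\}$, both $y$ and $\Delta$ are positive. No trap is reachable.

But $Me=-e$ and $\det M=-3$, so the full index set is a trap. For every $q$, its line (5) contains a ray of nonnegative solutions, oriented as a terminal ray would be. Orientation alone therefore cannot establish success. All the relevant inequalities are strict, so the same is true throughout a neighborhood of $M$.

## 3. THE COMPLEXITY OF THE CRITERION

One might hope to replace the reachability condition by a simpler test on submatrices. We show that, short of a collapse of complexity classes, this cannot be done.

Goldberg, Papadimitriou and Savani [8] proved PSPACE-completeness for finding an equilibrium produced by the Lemke–Howson method. Our question concerns all right-hand sides of one matrix. We first construct a triangular switching system and then place it inside a sign graph.

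*A triangular system*

Let $N$ be a rational unit lower triangular $m\times m$ matrix and $r$ a rational $m$-vector. A *state* is a set $\beta\subseteq\{1,\dots,m-1\}$, whose members are *on*. The *demands* in that state are

$$x_i(\beta)=r_i-\sum_{j<i,\ j\in\beta}N_{ij}x_j(\beta),\qquad i=1,\dots,m.\tag{11}$$

A move switches on an index $i<m$ with $x_i>0$, or switches off an index with $x_i<0$. The system *accepts* if some sequence of moves from $\emptyset$ reaches a state with $x_m>0$.

Call $X_j$ the *output* of $j$, where $X_j=x_j$ if $j$ is on and $X_j=0$ otherwise. By (11), each demand may be prescribed as any affine function of earlier outputs.

The next construction is in the spirit of the hardness proof for acyclic planning in [9]. Its counter is of the Klee–Minty type [10].

LEMMA. *Given a formula $Q_1\xi_1\cdots Q_n\xi_n\,\varphi$, where each $Q_l$ is $\exists$ or $\forall$ and $\varphi$ is in disjunctive normal form, one can construct in polynomial time a system* (11) *that accepts if and only if the formula is true. Its demands are polynomially bounded in all states.*

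*Proof.* The first $3n+3$ indices form a counter. Put

$$x_1=1,\qquad o_j=2X_j-x_j,\qquad x_{j+1}=-o_j$$

within this range. Each $o_j$ is $\pm1$, and the *bit* $(1+o_j)/2$ is an affine function of the outputs. Initially all bits are zero. A move at $j$ is allowed exactly when bit $j$ is zero, and it complements that bit and all later ones. Thus the bits, read as a binary number, never decrease. A move at the last zero increases this number by one.

Group the bits in order into triples $(g_l,h_l,\xi_l)$, called *levels*, for $l=1,\dots,n+1$. Level $l$ is *early*, *open* or *late* when $(g_l,h_l)$ is $(0,0)$, $(0,1)$ or $(1,1)$, respectively.

The next indices are *latches*. They are assigned to levels and listed from level $n+1$ down to level 1.

* Level $n+1$ has one latch of weight 1 for each term of $\varphi$. Its threshold is $\theta_{n+1}=1$.
* A level $l\le n$ has latches $A_{l0},A_{l1}$ of weight 2 and $B_{l0},B_{l1}$ of weight 1. Its threshold $\theta_l$ is 5 if $Q_l=\exists$ and 6 if $Q_l=\forall$.

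A level is *clear* if all its latches are off. It is *complete* if those that are on have total weight at least its threshold. For $l\le n$, completeness means that both $A$'s are on, together with at least one $B$ if $Q_l=\exists$, and both $B$'s if $Q_l=\forall$.

Let $S_l$ be minus the weighted sum of the latch outputs at level $l$. Each latch has a *window*, which is a conjunction of conditions on single bits, and a *test* $T$:

| Latch | Window | Test |
|---|---|---|
| a term of $\varphi$ | the term is true | $1$ |
| $A_{ls}$ | $\xi_l=s$, level $l+1$ early | $\frac12-S_{l+1}$ |
| $B_{ls}$ | $\xi_l=s$, level $l+1$ late | $S_{l+1}-\theta_{l+1}+\frac12$ |

Let $\mu$ count the violated single-bit conditions of the window. It is affine in the bits, and we may assume $\mu\le n+3$. Give a latch at level $l$ the demand

$$-g_l-(1-h_l)+\delta(T-H\mu).\tag{12}$$

Here $H=3\max(6,k)+8$, where $k$ is the number of terms, and $\delta=1/(100H(n+4))$. Downward induction on $l$ shows that, in every state, $|T|<H$, the last term of (12) has absolute value at most $0.01$, and the demand has absolute value at most $2.01$.

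A latch can therefore be switched on exactly when its level is open, its window holds and its test is positive. It can be switched off whenever its level is not open.

When level $l$ is early or late, each of its latches that is on has output within $0.01$ of $-1$. In those states, $S_l<\frac12$ exactly when the level is clear, and $S_l>\theta_l-\frac12$ exactly when it is complete.

Give the final index $m$ the demand

$$S_1-\theta_1+\tfrac12-H(2-g_1-h_1).$$

This is positive exactly when level 1 is late and complete. Write $\Phi_l$ for $Q_l\xi_l\cdots Q_n\xi_n\,\varphi$, evaluated at the current $\xi_1,\dots,\xi_{l-1}$.

*Acceptance implies truth.* We claim that $\Phi_l$ is true whenever level $l$ passes from clear to complete during an interval in which the bits of all preceding levels are constant.

For $l=n+1$, a term latch was switched on during the interval, so that term is true. Let $l\le n$, and suppose $B_{ls}$ is on at the end. Both $A_{ls}$ and $B_{ls}$ were switched on during the interval. At these two moments the bits of levels $1,\dots,l$ agreed. Level $l+1$ was early and clear when $A_{ls}$ was switched on, and late and complete when $B_{ls}$ was switched on.

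Because the counter never decreases, the two moments occurred in that order, and the bits of levels $1,\dots,l$ were constant between them. By induction, $\Phi_{l+1}$ holds for $\xi_l=s$. The choice of $\theta_l$ now proves the claim. Apply it to $l=1$, starting from the initial state.

*Truth implies acceptance.* Advance the counter one unit at a time. At each value, switch off the latches of every early level, and then switch on every latch with positive demand.

For each setting of the preceding bits, level $l$ passes through early, open with $\xi_l=0$, open with $\xi_l=1$, and eventually late. We claim that it is complete when late if $\Phi_l$ is true. This is immediate for $l=n+1$. For $l\le n$, in each open phase $A_{ls}$ is switched on while level $l+1$ is early. If $\Phi_{l+1}$ is true, then by induction $B_{ls}$ is switched on when level $l+1$ is late. These latches stay on until level $l$ is next early. The claim follows, and the case $l=1$ gives acceptance. ∎

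*Embedding in a sign graph*

The difficulty is that the sign graph allows any index to enter at $\emptyset$. Three extra indices will make all unintended first moves harmless.

THEOREM 3. *It is PSPACE-complete to decide whether a rational matrix $M$ satisfies the conditions of Theorem 1 with $d=e$.*

*Proof.* Arcs and traps can be recognized in polynomial time. Reachability of a trap, and its negation, are therefore in PSPACE by Savitch's theorem.

Deciding the formulas of the lemma is PSPACE-complete, by negating quantified formulas in conjunctive normal form [19]. Given the resulting system (11), we construct $M$ so that a trap is reachable exactly when the system accepts.

The indices of $M$ are $a,b,c,1,\dots,m$. Put $t_i=i/(10m)$ and

$$u_a=(2,3,5),\qquad u_b=(1,2,7),\qquad u_c=(6,3,1),$$

$$u_i=(3+t_i,\ 5-t_i^2,\ 2-t_i+t_i^2-10\varepsilon r_i),\qquad 1\le i\le m.$$

Set $r_i=N_{ij}=0$ for $i=a,b,c$. The components of every $u_i$ then sum to $10-10\varepsilon r_i$.

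Let $\ell_j(u)$ be the scalar product of $u$ with $(2t_j,1,0)$. For $1\le i,j\le m$,

$$5<\ell_j(u_j)<6,\qquad \ell_j(u_j)-\ell_j(u_i)=(t_i-t_j)^2,\tag{13}$$

while $\ell_j(u_i)\le4.2$ for $i=a,b,c$.

Define a preliminary matrix $M'$. Its entries in row $i$ and columns $a,b,c$ are the components of $u_i$. With $v_j=K(1-2t_j,0,1)$, its other entries are

$$M'_{ij}=u_iv_j+N_{ij}=K\bigl(10-10\varepsilon r_i-\ell_j(u_i)\bigr)+N_{ij}\quad(j<m),$$

$$M'_{im}=10-\ell_m(u_i).$$

Choose $K>100m^2(2\max|N_{ij}|+1)$. Then choose $\varepsilon>0$ so that

$$20K\varepsilon\max|r_i|<1,\qquad K\varepsilon\sum_j|x_j(\beta)|<0.01\quad\text{for all states }\beta.\tag{14}$$

The bound on the demands allows this to be done in polynomial time.

By (13) and (14), every column of $M'$ except column $a$ has a positive diagonal entry that is strictly smaller than its other entries. For a singleton, $y_j(\{j\})=1$ and $y_i(\{j\})=M'_{ij}-M'_{jj}$ for $i\ne j$. Thus each singleton other than $\{a\}$ has positive determinant and no outgoing arc. The only arc from $\{a\}$ leads to $\{a,b\}$. At that node,

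$$\Delta=1,\qquad (y_a,y_b,y_c)=(-1,1,-4),\qquad y_i=1-t_i-t_i^2>0.$$

Its arcs lead to $\{b\}$ and $\{a,b,c\}$.

Now consider $\alpha=\{a,b,c\}\cup\beta$, where $\beta$ is a state. The block on $a,b,c$ has determinant 40 and Schur complement $N_{\beta\beta}$, so $\Delta(\alpha)=40$. By substitution, the basic solution of $w=-e+M'z$ belonging to $\alpha$ is

$$(z_a,z_b,z_c)=\tfrac1{10}(1,1,1)-\varepsilon\sum_{j\in\beta}x_jv_j,$$

$$z_j=\varepsilon x_j\quad(j\in\beta),\qquad w_i=-\varepsilon x_i\quad(i\notin\alpha).$$

The vector $y(\alpha)$ is 40 times this solution. By (14), $z_a,z_b,z_c$ lie between $0.09$ and $0.11$. The arcs from $\alpha$ are therefore exactly the moves of the triangular system, together with the addition of $m$ when $x_m>0$.

Obtain $M$ from $M'$ by subtracting $50e$ from column $a$ and adding $100e$ to column $c$. By (6), no $y(\alpha)$ changes, so the graph is the same. By (7), the determinant at $\{a,b,c\}\cup\beta$ becomes $40-50y_a+100y_c$, which is positive. The determinants of the singletons other than $\{a\}$ also remain positive. The nodes $\{a\}$ and $\{a,b\}$ have outgoing arcs. Hence no trap is reachable if the system does not accept.

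If it accepts, some node $\alpha=\{a,b,c,m\}\cup\beta$ is reached with $y_m(\alpha)>0$. Since $t_m=1/10$, the columns of $M$ satisfy

$$\tfrac15M_{\cdot a}+M_{\cdot b}+M_{\cdot m}=0.$$

This relation gives a nonnegative direction of the line (5) with $z_0$ constant. As $y_m(\alpha)>0$, the vector $(y(\alpha),-\Delta(\alpha))$ is a positive multiple of that direction. Thus $\alpha$ is a trap. ∎

## 4. RUNS WITH THE FEWEST PIVOTS

Even when $M$ has positive principal minors, Lemke's method may take exponentially many pivots [14]. For special matrices, Pang and Chandrasekaran [15] obtained a linear bound with a covering vector independent of $q$. We allow $d$ to depend on $q$ and treat the whole class. The passage through tied variables below uses the short-path argument of [18].

Call $(q,M)$ *nondegenerate* if no complementary basic solution, feasible or not, has a zero basic variable. We use two known facts.

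* If $M$ has positive principal minors and $x\ne0$, then $x_i(Mx)_i>0$ for some $i$ [6]. For such $M$, every problem $(q,M)$ has a unique solution [3].
* If all principal minors of $M$ are nonzero, the number of solutions of $(q,M)$ has the same parity for all nondegenerate $q$ [13].

A run *prefers slacks* if, whenever some $w_i$ and $z_j$ with $j\ge1$ block together and $z_0$ does not block, one of the blocking $w$'s leaves.

THEOREM 4. *Let $M$ have positive principal minors. Let $(q,M)$ be nondegenerate, and let its solution $z^*$ have $s\ge1$ positive components. There is a $d>0$ for which every run that prefers slacks reaches $z^*$ in exactly $s+1$ pivots. No run, with any covering vector, reaches it in fewer.*

*Proof.* The variable $z_0$ and all $s$ positive variables must enter the basis, which gives the lower bound. Since all $\Delta(\alpha)$ are positive, no run ends in a ray and $t=z_0$ never increases. It suffices to find $d$ for which no $z_j$, $j\ge1$, ever leaves.

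First suppose $z^*>0$, and use induction on $p$, the case $p=0$ being vacuous. Consider the reflected problem $(-q,-M)$:

$$z\ge0,\qquad q+Mz\le0,\qquad z(q+Mz)=0.\tag{15}$$

It is nondegenerate and has the solution $z^*$. With $q$ replaced by a positive vector, it has no solution, by the first fact above. The parity theorem therefore supplies a second solution $z'$ of (15).

The support $\beta$ of $z'$ is a proper subset of the indices, because $M$ is nonsingular. Let $J$ be its complement. By nondegeneracy,

$$q_\beta+M_{\beta\beta}z'_\beta=0,\qquad z'_\beta>0,\qquad q_J+M_{J\beta}z'_\beta<0.\tag{16}$$

Choose $d_\beta$ by induction for $(q_\beta,M_{\beta\beta})$. Let $\zeta(t)$ be the solution of $(q_\beta+td_\beta,M_{\beta\beta})$. It is continuous and piecewise linear with finitely many pieces, and $\zeta(0)=z'_\beta$. For a small $\tau>0$, put

$$d_J=-\bigl(q_J+M_{J\beta}\zeta(\tau)\bigr)/\tau.$$

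By (16), each component of $d_J$ tends to $+\infty$ as $\tau\to0$. We may therefore fix $\tau$ so that $d_J>0$, $\zeta(\tau)>0$, and every component of

$$w_J(t)=q_J+M_{J\beta}\zeta(t)+td_J$$

is strictly increasing in $t$. All these components vanish at $\tau$.

While $t>\tau$, no variable indexed by $J$ blocks. The run is thus a run of the smaller problem, and no $z_j$ leaves. At $t=\tau$, the variables $z_\beta$ are positive and all variables indexed by $J$ are zero.

Suppose that at this point the run is at a node $\gamma\supseteq\beta$ other than the full set. Let $(\bar w,\bar z)$ be the point with $t=0$ on its line (5). Then $\bar z\ne z^*$ and $\bar w=M(\bar z-z^*)$, so

$$\bar w_i(\bar z_i-z_i^*)>0$$

for some $i$. Necessarily $i\notin\gamma$, whence $\bar z_i=0$ and $\bar w_i<0$. The variable $w_i$ is zero at $\tau$ and decreases as $t$ decreases, so it blocks immediately. Because the run prefers slacks, its next pivot adds an index to $\gamma$.

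The run consequently reaches the full index set with $t=\tau$ and no $z_j$ having left. From there, $z$ moves linearly from $(\zeta(\tau),0)$ to $z^*>0$, and only $z_0$ blocks. This completes the induction.

For general $z^*$ with support $\alpha$, apply the construction to $(q_\alpha,M_{\alpha\alpha})$, and let $z_\alpha(t)$ be the resulting path. For $i\notin\alpha$, take $d_i$ so large that $q_i+M_{i\alpha}z_\alpha(t)+td_i$ is strictly increasing. This function is positive at $t=0$, so $w_i$ never blocks, and the run is that of the subproblem. ∎
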